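# The cost of tight smoothing for convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

K. Zhang's quadratic upper compensated convex transform turns a convex Lipschitz function into a convex $C^{1,1}$ function. Unlike the Moreau envelope it is tight: functions which are already smooth enough are left unchanged. We determine what tightness costs when a convex $1$-Lipschitz function on $\mathbb R^n$ is known only through queries of values and subgradients. Consider any method whose output has a $\Lambda$-Lipschitz gradient and which fixes all inputs with a $1$-Lipschitz gradient. If the method preserves convexity, then evaluating it at one point to accuracy $c/\Lambda$ takes at least $ce^{cn/\Lambda}$ queries in the worst case, even with randomization. For $\Lambda\geqslant C$ we construct such a method which needs at most $e^{Cn/\Lambda}(n/\varepsilon)^C$ randomized queries for accuracy $\varepsilon$. Thus, if polynomially many queries are allowed for each fixed inverse-polynomial accuracy, the best $\Lambda$ is of order $n/\log n$. If the output need not be convex, we show that the best $\Lambda$ is of order $\log n$.

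*Keywords:* Compensated convex transforms; Tight approximation; Moreau envelope; $C^{1,1}$-smoothing; Oracle complexity

## 1. Introduction

This paper is concerned with the price of the property which distinguishes compensated convex transforms from the classical regularizations. Zhang [16] introduced the quadratic upper transform

$$C^u_{2,\lambda}(f)=\lambda|\cdot|^2-\operatorname{co}\big[\lambda|\cdot|^2-f\big],\tag{1.1}$$

where $\operatorname{co}$ denotes the convex envelope. He showed that it is a convex, $C^{1,1}$ and 'tight' approximation for convex functions of at most quadratic growth, and he calculated it for the maximum function and related functions from convex programming. It is natural to ask whether these examples extend to an efficient method for all convex Lipschitz functions, if necessary with another transform and a worse $C^{1,1}$ bound. We find how much worse the bound has to be.

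Throughout, $n\geqslant4$, $\Lambda\geqslant1$ and $0<\varepsilon\leqslant1/2$. The letters $c,C$ denote positive absolute constants which may change from line to line. A function is *$L$-smooth* if it has an $L$-Lipschitz gradient. We write $\mathcal F_n$ for the set of convex $1$-Lipschitz functions on $\mathbb R^n$.

**Definition 1.1.** A *$\Lambda$-smoothing* is any map $S$ from $\mathcal F_n$ to the $\Lambda$-smooth functions on $\mathbb R^n$. It is *convex* if every $Sf$ is convex. Its *defect* is

$$\Delta(S)=\sup\big\{\|Sf-f\|_\infty,\ f\in\mathcal F_n\text{ is }1\text{-smooth}\big\},$$

and $S$ is *tight* if $\Delta(S)=0$.

A *query* at $y$ returns $f(y)$ and the subgradient of least norm at $y$. The *cost* $q(S,\varepsilon)$ is the least $q$ for which some randomized algorithm, for every $f\in\mathcal F_n$ and every input $x$, makes at most $q$ adaptive queries and returns $Sf(x)$ to within $\varepsilon$ with probability at least $2/3$.

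A sequence $(S_n)$ is *tractable* if for each fixed $K$ there is an $A$ such that $q(S_n,n^{-K})\leqslant n^A$ for all large $n$.

This is the global form of tightness, as in [16, Th. 2.3(v)]. Rescaling $f$ and $x$ reduces any Lipschitz constant to $1$ and any $\lambda$ to $1/2$, so $\Lambda$ is the factor lost in the $C^{1,1}$ bound. We count queries only, and not arithmetic operations.

There are two basic examples. By [16, Th. 4.1 and (4.6)], $C^u_{2,1/2}$ is a convex $1$-smoothing, and by (1.1) it is tight. The Moreau envelope [12]

$$M_\Lambda f(x)=\min_y\Big\{f(y)+\frac\Lambda2|y-x|^2\Big\}$$

is a convex $\Lambda$-smoothing whose cost is bounded independently of $n$, but its defect is $1/(2\Lambda)$. We establish the following.

(i) Every convex $\Lambda$-smoothing with $\Delta(S)\leqslant c/\Lambda$ satisfies $q(S,c/\Lambda)\geqslant ce^{cn/\Lambda}$ (Theorem 3.1). Below this cost, the defect of the Moreau envelope is therefore optimal among convex smoothings, up to a constant factor.

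(ii) For $\Lambda\geqslant C$ there is a tight convex $\Lambda$-smoothing with $q(S,\varepsilon)\leqslant e^{Cn/\Lambda}(n/\varepsilon)^C$ (Theorem 4.1).

(iii) Without convexity, and for $\Lambda\geqslant40$, the defect can be reduced to $2^{-\Lambda/40}$ at a cost independent of $n$ (Theorem 5.1). It cannot be reduced to $e^{-C\Lambda}$ at such a cost (Theorem 3.2).

(iv) There is a tractable sequence of tight $C\log n$-smoothings, and the order $\log n$ is optimal (Theorem 5.2 and Corollary 5.1).

So for tractable tight smoothings the best $\Lambda$ is of order

$$\frac n{\log n}\quad\text{if convexity is preserved},\qquad\qquad\log n\quad\text{if it need not be}.$$

Let us relate these statements to earlier work. The query model, and the technique of hiding directions by a random rotation, come from the complexity theory of optimization [13]. The closest result we know is due to Kornowski and Shamir [9]. For *non-convex* Lipschitz functions, under locality and invariance assumptions, they showed that smoothing with polynomially many queries loses a factor $\sqrt n$, up to logarithms. See [8] for a related deterministic bound. The Moreau envelope shows that no such loss occurs for convex functions, so the obstruction found here is due to tightness alone.

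Samakhoana and Grimmer [15] found the optimal smoothings of sublinear functions, without computational restrictions. If $f$ is the support function of a convex body of circumradius $R$, then $C^u_{2,1/2}(f)(0)=R^2/2$. The difficulty of evaluating this one transform is therefore to be expected from the results on radii in [5]. Our lower bounds apply to every tight smoothing, and do not even assume that $Sf$ is close to $f$ when $f$ is not smooth. A tight smoothing may be viewed as a continuous analogue of the local filters studied for discrete functions in [6]. Bach [2] used Richardson extrapolation to reduce the error caused by smoothing in convex optimization.

Section 2 contains two general lemmas. In Section 3 we prove the lower bounds. Section 4 gives the convex construction, and Section 5 the non-convex examples.

## 2. Basic properties of smoothings

We first recall some standard facts. A function $g$ is $L$-smooth if and only if both functions $\frac L2|\cdot|^2\pm g$ are convex. Equivalently, $g\in C^{1,1}_{\rm loc}$ and $|D^2g|\leqslant L$ a.e. in the operator norm. If $w\geqslant0$ is differentiable and $\frac L2|\cdot|^2-w$ is convex, then evaluating $w$ at $x-Dw(x)/L$ gives

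$$|Dw|^2\leqslant2Lw.\tag{2.1}$$

If $z$ is uniform on the unit sphere of $\mathbb R^m$ and $|e|\leqslant1$, then [3, Lemma 2.2]

$$\mathbb P(|z\cdot e|>t)\leqslant2e^{-mt^2/2}.\tag{2.2}$$

If $Z$ is a standard Gaussian vector and $A$ is closed, then [11]

$$\mathbb E\exp\big(\operatorname{dist}^2(Z,A)/4\big)\leqslant1/\mathbb P(Z\in A).\tag{2.3}$$

Our first lemma describes the upper transform of a maximum of two smooth functions.

**Lemma 2.1.** *Let $u,v$ be $L$-smooth and $M$-Lipschitz, and put $u\vee v=C^u_{2,L/2}(\max\{u,v\})$. Then $u\vee v$ is the least $L$-smooth majorant of $u$ and $v$, it is $M$-Lipschitz, and*

$$(u\vee v)(x)=\sup_{0\leqslant t\leqslant1,\ z}\Big\{tu\big(x+(1-t)z\big)+(1-t)v(x-tz)-\frac L2t(1-t)|z|^2\Big\}.\tag{2.4}$$

*The expression in braces is concave in $z$, and one may restrict to $|z|\leqslant4M/L$.*

Consequently $u\wedge v=-((-u)\vee(-v))$ is the greatest $L$-smooth minorant of $u$ and $v$.

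The second lemma says that a cheap smoothing of small defect must nearly reproduce a non-smooth function at points from which the singularities cannot be seen. Let $h(t)$ equal $0$ for $t\leqslant0$, $t^2/2$ for $0\leqslant t\leqslant1$, and $t-1/2$ for $t\geqslant1$. Put

$$\Phi(x)=1+\tfrac12h(|x|),\qquad\text{so that}\qquad\tfrac34+\tfrac12|x|\leqslant\Phi(x)\leqslant1+\tfrac12|x|.$$

Fix a subspace $W\subset\mathbb R^n$ of dimension $k\leqslant n/2$. Writing $P_V$ for orthogonal projections, we define for a proper subspace $V\subset W$ the cone

$$\Gamma(V,\theta)=\big\{x\in\mathbb R^n,\ |P_Wx-P_Vx|\leqslant\theta|x-P_Vx|\big\}.$$

**Lemma 2.2.** *Let $V_\pm$ be proper subspaces of $W$ and let $\theta_\pm\geqslant\theta>0$. Let $G_\pm$ be convex $3$-Lipschitz functions which are locally $C^{1,1}$ with $|D^2G_\pm|\leqslant18$ on $\{G_\pm>1/2\}$. Suppose that $G_\pm$ is invariant under the orthogonal maps fixing $V_\pm$ pointwise, and that*

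$$G_\mp<\max\{G_\pm,\Phi\}\quad\text{on }\Gamma(V_\pm,2\theta_\pm).\tag{2.5}$$

*Put $G=\max\{G_+,G_-\}$. Let $X$ consist of six points of $\Gamma(V_+,\theta_+)\cup\Gamma(V_-,\theta_-)$ at which $G(x)\geqslant2+|x|/2$. If $S$ is a $\Lambda$-smoothing with*

$$36k\,q(S,\varepsilon)<\exp\big(n\theta^2/(4k)\big),\tag{2.6}$$

*then there is a $31\Lambda$-smooth function $g$, convex if $S$ is convex, such that $|g-G|\leqslant31(\Delta(S)+2\varepsilon)$ on $X$.*

**Proof of Lemma 2.1.** The functions $\tilde u=\frac L2|\cdot|^2-u$ and $\tilde v=\frac L2|\cdot|^2-v$ are convex. Hence $\operatorname{co}[\min\{\tilde u,\tilde v\}](x)$ is the infimum of $t\tilde u(a)+(1-t)\tilde v(b)$ over $ta+(1-t)b=x$. Putting $z=a-b$ gives (2.4).

By (2.4), $u\vee v$ is a supremum of $L$-smooth $M$-Lipschitz functions. So it is $M$-Lipschitz and $\frac L2|\cdot|^2+u\vee v$ is convex. By (1.1) it is the least majorant $g$ for which $\frac L2|\cdot|^2-g$ is convex. This proves the first assertions.

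The Hessian in $z$ of the expression in (2.4) is at most $L[t(1-t)^2+(1-t)t^2-t(1-t)]=0$. The expression exceeds its value at $z=0$ by at most $t(1-t)(2M|z|-L|z|^2/2)$, which gives the bound on $|z|$. □

**Proof of Lemma 2.2.** Define

$$f=\frac{\Phi+h(G-\Phi)}{31},\qquad F_\pm=\frac{\Phi+h(G_\pm-\Phi)}{31}.$$

The function $(s,t)\mapsto s+h(t-s)$ is convex, and its partial derivatives are non-negative with sum $1$. Thus $f,F_\pm\in\mathcal F_n$. We have $31F_\pm=\Phi$ where $G_\pm<1$, and the chain rule gives $31|D^2F_\pm|\leqslant18+(7/2)^2$. So $F_\pm$ is $1$-smooth. By (2.5), $f=F_\pm$ on an open set containing $\Gamma(V_\pm,2\theta_\pm)$. Also $31f=G-1/2$ on $X$.

Take $x\in X$, say $x\in\Gamma(V_+,\theta_+)$, and put $V'=V_++\mathbb Rx\subset\Gamma(V_+,\theta_+)$. Let $R$ be a Haar distributed orthogonal matrix. Run the algorithm for $S$, with $q=q(S,\varepsilon)$ queries, on the function $F_+\circ R^{-1}$ and the input $Rx$.

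Condition on the random seed and on $R|_{V'}$. This fixes the function and the input, and hence every query point $y$. We may write $R^{-1}y=v+z$, where $v\in V'$ is fixed and $z$ is uniform on a sphere of $(V')^\perp$, a space of dimension at least $n/2$. Let $P=P_W-P_{V_+}$. Applying (2.2) to each vector of an orthonormal basis of the range of $P$, we get

$$\mathbb P\big(|Pz|>\theta_+|z|\big)\leqslant2k\exp\big(-n\theta^2/(4k)\big).$$

Outside this event,

$$|P(v+z)|\leqslant\theta_+\big(|v-P_{V_+}v|+|z|\big)\leqslant\sqrt2\,\theta_+\big|(I-P_{V_+})(v+z)\big|,$$

so that $R^{-1}y\in\Gamma(V_+,2\theta_+)$. If this holds for all queries, the runs on $F_+\circ R^{-1}$ and $f\circ R^{-1}$ coincide.

We sum over the queries and the six points. By (2.6) there is a single $R$ such that, for each $x\in X$, the two runs differ with probability less than $1/3$. Each run is accurate with probability at least $2/3$. So with positive probability both are accurate and they coincide. Therefore

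$$\big|S(f\circ R^{-1})(Rx)-f(x)\big|\leqslant2\varepsilon+\Delta(S),\qquad x\in X.$$

We take $g=31\,S(f\circ R^{-1})\circ R+1/2$. □

## 3. Lower bounds for tight and nearly tight smoothings

In this section we apply Lemma 2.2 to two explicit pairs $G_\pm$.

**Theorem 3.1.** *There is a $c>0$ such that every convex $\Lambda$-smoothing with $\Delta(S)\leqslant c/\Lambda$ satisfies*

$$q(S,c/\Lambda)\geqslant c\,e^{cn/\Lambda}.$$

**Theorem 3.2.** *There is a $C$ such that every $\Lambda$-smoothing, convex or not, with $\Delta(S)\leqslant e^{-C\Lambda}$ satisfies*

$$q\big(S,e^{-C\Lambda}\big)\geqslant\exp\big(ne^{-C\Lambda}-C\Lambda\big).$$

**Remark 3.1.** In particular, the upper transform, and any tight substitute for it with a dimension-free $C^{1,1}$ bound, needs exponentially many queries at a fixed accuracy. The proofs remain valid if a query reveals the whole germ of $f$ at the query point. The theorems do not apply to families given by special formulas, such as those in [16, Section 5].

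**Proof of Theorem 3.1.** Put $L=31\Lambda$, $\theta^2=1/(256L)$ and $\delta=\theta^2/16$. We assume that $31(\Delta(S)+2\varepsilon)\leqslant\delta$ and show that (2.6) fails with $k=2$. This proves the theorem.

Let $W=\operatorname{span}[e_1,e_2]$ and $x'=x-x_1e_1$. Define

$$\begin{aligned}G_+(x)&=x_1+\tfrac18h(|x'|),&V_+&=\mathbb Re_1,&\theta_+&=\theta,\\G_-(x)&=x_1+x_2-17\theta^2,&V_-&=\mathbb R(e_1+e_2),&\theta_-&=\tfrac1{12}.\end{aligned}$$

Note that $\theta\leqslant1/16$, and that $st\leqslant h(t)+s^2/2$ for $0\leqslant s\leqslant1$. On $\Gamma(V_+,2\theta)$ we thus have

$$x_2\leqslant2\theta|x'|\leqslant\tfrac18h(|x'|)+16\theta^2,$$

so $G_-<G_+$ there. On $\Gamma(V_-,1/6)$ we have $x_1-x_2\leqslant\sqrt2|x|/6\leqslant|x|/4$, and hence

$$2G_+-G_-=x_1-x_2+\tfrac14h(|x'|)+17\theta^2\leqslant\tfrac12|x|+17\theta^2<\Phi.$$

So (2.5) holds. The other hypotheses on $G_\pm$ are clear.

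Let $a=10e_1$, $b=5(e_1+e_2)$ and $z=a+80\theta^2e_2$. Put

$$a_\pm=a+\theta^2e_2\pm\theta e_3,\qquad b_\pm=b+\frac{b-z}{100}\pm e_3.$$

Then $a,a_\pm\in\Gamma(V_+,\theta)$. Since $|b-z|\leqslant5\sqrt2$, we also have $b,b_\pm\in\Gamma(V_-,1/12)$. At these six points $|x|\leqslant11$ and $G\geqslant9$, so they may serve as $X$. By (2.5), $G=G_+$ at the first three and $G=G_-$ at the last three.

Suppose that (2.6) holds, and let $g$ be the convex $L$-smooth function given by Lemma 2.2. We have $101b=z+50b_++50b_-$, and $G_-$ is affine. Hence

$$g(z)\geqslant101g(b)-50g(b_+)-50g(b_-)\geqslant G_-(z)-201\delta\geqslant10+50\theta^2.\tag{3.1}$$

On the other hand, convexity gives

$$\theta^2\partial_2g(a)\leqslant\tfrac12\big(g(a_+)+g(a_-)\big)-g(a)\leqslant\tfrac1{16}(\theta^2+\theta^4)+2\delta\leqslant\tfrac14\theta^2.$$

As $g$ is $L$-smooth, it follows that

$$g(z)\leqslant10+\delta+20\theta^2+3200L\theta^4\leqslant10+33\theta^2.$$

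This contradicts (3.1). □

**Proof of Theorem 3.2.** Put $L=31\Lambda$, $J=\lfloor125L\rfloor+1$, $\eta=4^{-J}/5$ and $\theta_\pm=\theta=\eta/12$. We may assume that $n\geqslant4J$. Otherwise the asserted bound is at most $1$ for large $C$, and one query is needed even for constant functions. It suffices to show that (2.6) fails with $k=2J$ whenever $31(\Delta(S)+2\varepsilon)\leqslant\theta^4$.

Let $a_i=2^{-i}$ for $1\leqslant i\leqslant J$, $A=\operatorname{diag}(a_i)$, $B=A^2$, and

$$H_{ij}=\delta_{ij}+\frac{2a_ia_j}{a_i^2+a_j^2}.$$

The matrix $H-I$ is the Gram matrix of the functions $\sqrt2a_ie^{-a_i^2t}$ in $L^2(0,\infty)$. Its entries are positive and its row sums are at most $5$. Thus $I\leqslant H\leqslant6I$. Write $\|y\|^2=y\cdot Hy$. Since $(HB+BH)_{ij}=2a_i^2\delta_{ij}+2a_ia_j$, we have

$$y\cdot HBy=|Ay|^2+\Big(\sum_ia_iy_i\Big)^2.\tag{3.2}$$

Take $W=\mathbb R^J\times\mathbb R^J$ and, for $P_Wx=(y,z)$, define

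$$G_\pm(x)=\|y\pm Az\|,\qquad V_\pm=\big\{(y,\pm Ay),\ y\in\mathbb R^J\big\}.$$

The function $G_\pm$ depends only on $P_{V_\pm}x$. It is $3$-Lipschitz, and $|D^2G_\pm|\leqslant9/G_\pm$ where $G_\pm>0$.

At a point $(y,Ay)\in V_+$ we have $G_+^2\leqslant10|y|^2$, while (3.2) gives

$$G_+^2-G_-^2=4\,y\cdot HBy\geqslant4^{1-J}|y|^2.$$

Hence $G_-\leqslant(1-\eta)G_+$ on $V_+$. On $\Gamma(V_+,2\theta)$ it follows that

$$G_-\leqslant(1-\eta)G_++6\theta|x|<(1-\eta)G_++\eta\Phi.$$

By symmetry (2.5) holds for both signs.

Now choose $y$ with $|y|=10$ and all the numbers $a_iy_i$ equal. Put $\ell=|Ay|$, so that $\theta\leqslant\ell\leqslant5$. Consider the unit speed line $x(t)=(y,tAy/\ell)$ in $W$. Along it,

$$G_\pm\big(x(t)\big)=\varphi(\pm t),\qquad\varphi(t)=\|y+tBy/\ell\|.$$

The function $\varphi$ is convex, and by (3.2)

$$\varphi'(0)=\frac{(J+1)\ell}{\|y\|}\geqslant\frac{J\ell}{25}.\tag{3.3}$$

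Expanding $\varphi^2$ also shows that $G(x(t))=\varphi(|t|)\geqslant10$.

Let $e$ be a unit vector orthogonal to $W$ and put $\ell'=\ell+\theta^3$. We take for $X$ the two points $x(\pm\ell)$ and the four points $x(\pm\ell')\pm\theta^2e$. They lie in $\Gamma(V_+,\theta)\cup\Gamma(V_-,\theta)$ and have norm at most $13$, so the hypotheses of Lemma 2.2 on $X$ hold.

Suppose that (2.6) holds. Let $g$ be the resulting $L$-smooth function and put $\gamma(t)=g(x(t))$. Averaging over $\pm\theta^2e$, we obtain

$$|\gamma(\pm\ell)-\varphi(\ell)|\leqslant\theta^4,\qquad|\gamma(\pm\ell')-\varphi(\ell')|\leqslant(1+L/2)\theta^4.$$

By (3.3) and the mean value theorem there are $t_\pm\in[-\ell',\ell']$ with $\pm\gamma'(t_\pm)\geqslant J\ell/25-3L\theta$. Since $\gamma'$ is $L$-Lipschitz,

$$J\ell/25-3L\theta\leqslant L\ell'\leqslant2L\ell.$$

Thus $J\leqslant125L$, contrary to our choice of $J$. □

## 4. Tight convex smoothings of optimal cost

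In this section we show that the exponent $n/\Lambda$ in Theorem 3.1 is the correct one.

**Theorem 4.1.** *There is a $C$ such that for every $\Lambda\geqslant C$ there is a tight convex $\Lambda$-smoothing $S$ with $f\leqslant Sf\leqslant f+4$ for all $f\in\mathcal F_n$, and*

$$q(S,\varepsilon)\leqslant e^{Cn/\Lambda}(n/\varepsilon)^C,\qquad0<\varepsilon\leqslant1/2.$$

**Corollary 4.1.** *Let $\Lambda_n\geqslant1$. A tractable sequence of tight convex $\Lambda_n$-smoothings exists if and only if $\liminf_{n\to\infty}\Lambda_n(\log n)/n>0$.*

We smooth $f$ at each length scale $r$ and then join the scales by a smoothed maximum. Fix an integer $1\leqslant m\leqslant n$, and put $\mu=C_2m$ and $p=n/\mu$. The absolute constant $C_2\geqslant2$ will be chosen in Lemma 4.3.

Following Kochol [7], split $\mathbb R^n$ into $m$ orthogonal blocks of dimension at most $\lceil n/m\rceil$. Let $\mathcal N$ be a union of $1/2$-nets of their unit spheres, with $\#\mathcal N\leqslant m5^{\lceil n/m\rceil}$. The convex hull of each net contains the ball of radius $1/2$ in its block. By the Cauchy–Schwarz inequality,

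$$\operatorname{co}\mathcal N\supset\bar B\big(0,1/(2\sqrt m)\big).\tag{4.1}$$

Let $Z$ be a standard Gaussian vector and $Y=Z/\sqrt n$. For $0<r\leqslant1$ define

$$T_rf(x)=\max_{e\in\mathcal N}\tfrac12\big[f(x+re)+f(x-re)\big],$$

$$f_r(x)=\min_{t\geqslant r^2/p,\ \xi\in\mathbb R^n}\Big\{t\log\mathbb E\exp\Big(\frac{T_rf(x+rY)-\xi\cdot Y}t\Big)+pt\Big\}.\tag{4.2}$$

Formula (4.2) is a variant of the entropic value-at-risk [1]. It commutes with the addition of affine functions to $f$. If $f\geqslant0$, the expression in braces is at least

$$|\xi|^2/(2nt)+pt.\tag{4.3}$$

After subtracting a supporting affine function, this shows that the minimum is attained.

**Lemma 4.1.** *Let $f\in\mathcal F_n$. Then $f_r$ is convex, and*

(i) $f_r(x)\geqslant\max\{T_rf(x),\mathbb Ef(x+rY)\}\geqslant f(x)$;

(ii) *$f_{r/\kappa}-f\leqslant(f_r-f)/\kappa$ for $\kappa\geqslant1$;*

(iii) *$f_1\leqslant f+4$, and $f_r\leqslant f+4r^2$ if $f$ is $1$-smooth;*

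(iv) *$f_r\in C^{1,1}$ and $D^2f_r\leqslant\mu r^{-2}(f_r-f)I$ a.e.*

**Proof.** The map $(X,t)\mapsto t\log\mathbb Ee^{X/t}$ is convex, and it is increasing in the random variable $X$. So the expression in (4.2) is jointly convex in $(x,\xi,t)$, and $f_r$ is convex. By Jensen's inequality the expression is at least $\mathbb ET_rf(x+rY)+pt$. This gives (i), and it shows that $pt\leqslant f_r(x)-f(x)$ at a minimizer.

For (ii), convexity gives

$$T_{r/\kappa}f(x+rY/\kappa)-f(x)\leqslant\big[T_rf(x+rY)-f(x)\big]/\kappa.$$

We then use $(t/\kappa,\xi/\kappa)$ at scale $r/\kappa$, where $(t,\xi)$ is optimal at scale $r$.

For (iii), take $t=r^2/p$ and note that

$$t\log\mathbb Ee^{r^2|Y|^2/(2t)}=-\tfrac12nt\log(1-1/\mu)\leqslant r^2.$$

In general $T_1f(x+Y)\leqslant f(x)+\frac32+\frac12|Y|^2$, and we take $\xi=0$. If $f$ is $1$-smooth, then $T_rf(x+rY)\leqslant f(x)+rDf(x)\cdot Y+\frac12r^2(1+|Y|^2)$, and we take $\xi=rDf(x)$.

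For (iv), complete the square in the Gaussian density and put $y=x-r\xi/(nt)$. This gives

$$f_r(x)=\min_{t\geqslant r^2/p,\ y}\Big\{\frac{nt}{2r^2}|x-y|^2+t\log\mathbb Ee^{T_rf(y+rY)/t}+pt\Big\}.$$

At each $x$ the convex function $f_r$ is therefore touched from above by a paraboloid with Hessian $ntr^{-2}I$, where $nt\leqslant\mu(f_r(x)-f(x))$. Since $f_r-f\leqslant4$ by (ii) and (iii), assertion (iv) follows. □

Next we join the scales. As $\int_0^\infty d\tau/(1+\tau)=\infty$, we can fix $\tau_*\geqslant1$ and a convex $\psi\in C^2(\mathbb R)$ with

$$\psi=0\text{ on }(-\infty,0],\qquad\psi'=1\text{ on }[\tau_*,\infty),\qquad(1+\tau)\psi''(\tau)\leqslant\tfrac18.$$

Fix $\kappa\geqslant2$ so large that $\kappa^2\psi(\tau)\geqslant\tau_*+1$ whenever $\psi'(\tau)\geqslant1/4$, and put $d_*=16(\tau_*+1)$. These constants do not depend on $C_2$. For $j\geqslant0$ let

$$r_j=\kappa^{-j},\qquad\sigma_j=8r_j^2,\qquad g_j=f_{r_j}-\sigma_j,\qquad d_j=(f_{r_j}-f)/r_j^2.$$

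Starting from $U_0=g_0$ and $\tau_0=0$, define

$$\tau_j=\frac{U_{j-1}-g_j}{\sigma_{j-1}},\qquad U_j=g_j+\sigma_{j-1}\psi(\tau_j).\tag{4.4}$$

**Lemma 4.2.** *Each $U_j$ is convex and $8\kappa d_*\mu$-smooth, and $\tau_j\geqslant-1$. If $d_j(x)\geqslant d_*$, then $\tau_i(x)\geqslant\tau_*$ for all $i>j$.*

**Proof.** By (4.4), $U_j$ is a convex non-decreasing function of $(U_{j-1},g_j)$. So it is convex, and it is locally $C^{1,1}$. Lemma 4.1(ii) gives $d_j\leqslant\kappa d_{j-1}$ and $f_{r_{j-1}}-f_{r_j}\geqslant\frac12r_{j-1}^2d_{j-1}$. Writing $U_{j-1}-g_j=(U_{j-1}-g_{j-1})+(g_{j-1}-g_j)$, we obtain

$$\tau_j\geqslant\kappa^2\psi(\tau_{j-1})+\tfrac1{16}d_{j-1}-1.$$

Thus $\tau_j\geqslant-1$, and for $j\geqslant1$

$$\tau_j(x)<\tau_*\quad\Longrightarrow\quad\psi'\big(\tau_{j-1}(x)\big)<\tfrac14\ \text{ and }\ d_{j-1}(x)<d_*.\tag{4.5}$$

This proves the last assertion.

Put $b=\kappa d_*\mu$. Then $|D^2U_0|\leqslant4\mu\leqslant b$. Assume that $U_0,\dots,U_{j-1}$ are $8b$-smooth, and let $1\leqslant i\leqslant j$. Since $g_i$ is convex, (2.1) applies to $w=\sigma_{i-1}(1+\tau_i)$ and gives $|Dw|^2\leqslant16b\,\sigma_{i-1}(1+\tau_i)$. Almost everywhere,

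$$D^2U_i=\psi'(\tau_i)D^2U_{i-1}+\big(1-\psi'(\tau_i)\big)D^2g_i+\psi''(\tau_i)\frac{Dw\otimes Dw}{\sigma_{i-1}}.$$

Where $\tau_i<\tau_*$, we have $d_i\leqslant\kappa d_*$ by (4.5), so $|D^2g_i|\leqslant b$ by Lemma 4.1(iv). At such points

$$|D^2U_i|\leqslant\psi'(\tau_i)|D^2U_{i-1}|+3b.\tag{4.6}$$

If $\tau_j(x)\geqslant\tau_*$, then $D^2U_j(x)=D^2U_{j-1}(x)$. Otherwise $|D^2U_{j-1}(x)|\leqslant5b$: this is clear for $j=1$, and for $j\geqslant2$ it follows from (4.5) and from (4.6) with $i=j-1$. A second use of (4.6) gives $|D^2U_j(x)|\leqslant8b$. This completes the induction. □

So the finer scales matter only as long as the numbers $d_j(x)$ stay bounded. In that case they can be found by sampling.

**Lemma 4.3.** *Let $d^*=\kappa(d_*+2)$. For a suitable absolute constant $C_2$ the following holds. If $d_0(x),\dots,d_j(x)\leqslant d^*$, then $d_j(x)$ can be computed to within $\varepsilon$, with failure probability at most $\alpha\in(0,1/2)$, by $e^{Cn/m}(n/\varepsilon)^C\log(1/\alpha)$ queries.*

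**Proof.** Put $r=r_j$. We translate and subtract a supporting affine function, found by one query. Then $x=0$, $f\geqslant f(0)=0$, and $f$ is $2$-Lipschitz.

Both $T_\rho f(0)$ and $\mathbb Ef(\rho Y)$ are non-decreasing in $\rho>0$ and at most $2\rho$. By Lemma 4.1(i) they are at most $d^*\rho^2$ for $\rho=r_0,\dots,r_j$. Hence they are at most $\kappa^2d^*\rho^2$ for all $\rho\geqslant r$. The first bound, (4.1) and convexity give

$$f(y)\leqslant C\big(r^2+m|y|^2\big),\qquad y\in\mathbb R^n.$$

The second bound shows that $\mathbb P(Y\in A)\geqslant1/2$, where $A=\{y,\ f(4ry)\leqslant32\kappa^2d^*r^2\}$.

For $y\in A$ and $e\in\mathcal N$, the point $rY\pm re$ is the average of $4ry$, $4r(Y-y)$, $\pm4re$ and $0$. Therefore

$$\Theta:=\frac{p\,T_rf(rY)}{r^2}\leqslant C_1p\big(1+m\operatorname{dist}^2(Y,A)\big),$$

where $C_1\geqslant1$ does not depend on $C_2$. We now choose $C_2=16C_1$, so that $4C_1pm=n/4$. By (2.3),

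$$\mathbb Ee^{4\Theta}\leqslant2e^{4C_1p}.\tag{4.7}$$

In the variables $\beta=r^2/(pt)$ and $\zeta=\xi/(t\sqrt n)$, formula (4.2) reads

$$d_j(0)=\min_{\beta,\zeta}\frac1\beta\Big(1+\frac1p\log\mathbb EX_{\beta,\zeta}\Big),\qquad X_{\beta,\zeta}=e^{\beta\Theta-\zeta\cdot Z}.$$

By (4.3) we may restrict to $1/d^*\leqslant\beta\leqslant1$ and $|\zeta|^2\leqslant2d^*p$. On this set $\mathbb EX_{\beta,\zeta}\geqslant1$. Since $p\geqslant1/C_2$, (4.7) and the Cauchy–Schwarz inequality show that $\mathbb EX_{\beta,\zeta}^2\leqslant e^{Cp}$ and that $\mathbb EX_{\beta,\zeta}$ is $e^{Cp}$-Lipschitz in $(\beta,\zeta)$.

It therefore suffices to estimate $\mathbb EX_{\beta,\zeta}$ to within $c\varepsilon$ on a net of $N$ parameters, where $\log N\leqslant Cn(p+\log(1/\varepsilon))$. By Chebyshev's inequality, a mean of $Ce^{Cp}\varepsilon^{-2}$ samples does this for one parameter with probability at least $3/4$. The median of $C\log(N/\alpha)$ independent means does it for all $N$ parameters with probability at least $1-\alpha$. The same samples of $(\Theta,Z)$ serve for all parameters, and each takes $2\#\mathcal N$ queries. □

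**Proof of Theorem 4.1.** Take $m=\min\{n,\lfloor\Lambda/(8\kappa d_*C_2)\rfloor\}$, so that $n/m\leqslant1+Cn/\Lambda$. By (4.4),

$$U_j-U_{j-1}=\sigma_{j-1}\big(\psi(\tau_j)-\tau_j\big),\qquad|U_j-U_{j-1}|\leqslant\tau_*\sigma_{j-1}.\tag{4.8}$$

Hence $Sf=\lim U_j$ exists, and by Lemma 4.2 it is convex and $\Lambda$-smooth. From $g_j\leqslant U_j\leqslant\max\{U_{j-1},g_j\}$ we get $f\leqslant Sf\leqslant f+4$.

If $f$ is $1$-smooth, then $g_{j-1}\leqslant f-4r_{j-1}^2\leqslant f-8r_j^2\leqslant g_j$. By induction $U_j=g_j$, and $g_j\to f$. So $S$ is tight.

To evaluate $Sf(x)$, we compute $d_0(x),d_1(x),\dots$ in turn, each to within $\varepsilon/2$. We stop at the first $j$ for which the computed value exceeds $d_*+1$ or $\tau_*\sum_{i\geqslant j}\sigma_i\leqslant\varepsilon/2$. There are at most $C\log(1/\varepsilon)$ steps, and we take $\alpha$ so that the total failure probability is at most $1/3$. Since $d_0\leqslant4$ and $d_i\leqslant\kappa d_{i-1}$, Lemma 4.3 applies at each step as long as the earlier steps have succeeded.

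The computed values determine $U_j(x)$ to within $\varepsilon/2$, because (4.4) is $1$-Lipschitz in $(U_{j-1},g_j)$ for the maximum norm. If we stopped for the first reason, Lemma 4.2 and (4.8) give

$$Sf(x)=U_j(x)+\big(\psi(\tau_*)-\tau_*\big)\sum_{i\geqslant j}\sigma_i.$$

Otherwise $|Sf(x)-U_j(x)|\leqslant\varepsilon/2$. In both cases we obtain $Sf(x)$ to within $\varepsilon$ at the stated cost. □

**Proof of Corollary 4.1.** For sufficiency use Theorem 4.1 for large $n$, and $C^u_{2,1/2}$ for the remaining $n$. Conversely, let $(S_n)$ be tractable. If $n$ is large and $\Lambda_n\leqslant n$, Theorem 3.1 gives $ce^{cn/\Lambda_n}\leqslant q(S_n,n^{-2})\leqslant n^A$. The condition follows. □

## 5. Examples of non-convex smoothings

We now give up the convexity of the output. Our first example is a saddle point transform which encodes $2J$ steps of the proximal point method [14] for the conjugate function $f^*$. The idea of representing a monotone problem by a skew-symmetric saddle function appears in Krauss [10].

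**Example 5.1.** Fix an integer $J\geqslant1$ and $\xi\in\mathbb R^n$ with $|\xi|\leqslant1$. For $f\in\mathcal F_n$ put $\Psi_x(p)=x\cdot p-f^*(p)$. The maximum of $\Psi_x$ is $f(x)$, attained on $\partial f(x)$. Let

$$w_i=\frac{2J+1-i}{2J^2},\qquad1\leqslant i\leqslant2J.$$

For $\mathbf p,\mathbf p'\in(\operatorname{dom}f^*)^{2J}$, with the convention $p_0=p_0'=\xi$, let

$$\mathcal A_x(\mathbf p,\mathbf p')=\sum_{i=1}^{2J}w_i\Big[\Psi_x(p_i)-\Psi_x(p_i')-\tfrac12(p_i-p_i')\cdot\big(p_i+p_i'-p_{i-1}-p_{i-1}'\big)\Big].$$

We define

$$K_\xi f(x)=\max_{\mathbf p}\min_{\mathbf p'}\Big\{\frac1J\sum_{i>J}\Psi_x(p_i)+\mathcal A_x(\mathbf p,\mathbf p')\Big\}.\tag{5.1}$$

**Theorem 5.1.** *For $f\in\mathcal F_n$, the function $K_\xi f$ is $40J$-smooth and*

$$0\leqslant f(x)-K_\xi f(x)\leqslant\operatorname{dist}^2\big(\xi,\partial f(x)\big)/(2J).$$

*If $f$ is also $1$-smooth, then*

$$f(x)-K_\xi f(x)\leqslant4^{-J}|Df(x)-\xi|^2.\tag{5.2}$$

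*A deterministic algorithm evaluates $K_\xi f(x)$ to within $\varepsilon$ with $(2J/\varepsilon)^C$ queries. In particular, for $\Lambda\geqslant40$ and $J=\lfloor\Lambda/40\rfloor$, the map $K_0$ is a $\Lambda$-smoothing with defect at most $2^{-\Lambda/40}$ and cost at most $(\Lambda/\varepsilon)^C$.*

**Proof of Theorem 5.1.** For any vectors $v_1,\dots,v_{2J}$, with $v_0=0$, summation by parts gives

$$\sum_iw_i\,v_i\cdot(v_i-v_{i-1})\geqslant\frac12\sum_iw_i\big(|v_i|^2-|v_{i-1}|^2\big)=\frac1{4J^2}\sum_i|v_i|^2.\tag{5.3}$$

Hence the function in (5.1) is concave in $\mathbf p$ and convex in $\mathbf p'$.

Put $\alpha_i=w_i$ for $i\leqslant J$ and $\alpha_i=w_i+1/J$ for $i>J$. For $z=(\mathbf p,\mathbf p')$ let $\phi(z)=\sum\alpha_if^*(p_i)+\sum w_if^*(p_i')$. The saddle point conditions take the form

$$b(x)-\mathcal Bz\in\partial\phi(z),\qquad b(x)=\big((\alpha_ix)_i,(w_ix)_i\big)+b_0.\tag{5.4}$$

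Here $b_0$ depends only on $\xi$ and $J$, and $\mathcal B$ is linear, with $|b_0|,|\mathcal B|\leqslant C/J$. The mixed terms cancel in $z\cdot\mathcal Bz$, so (5.3) gives $z\cdot\mathcal Bz\geqslant|z|^2/(4J^2)$.

Thus $\partial\phi+\mathcal B$ is maximal monotone and strongly monotone. It follows [4] that (5.4) has a unique solution, which is a $4J^2$-Lipschitz function of $b(x)$. Comparing the saddle inequalities at two values of $x$, we see that $K_\xi f$ is differentiable with gradient $\sum\alpha_ip_i-\sum w_ip_i'$. Since $\sum\alpha_i^2+\sum w_i^2\leqslant10/J$, this gradient has Lipschitz constant at most $4J^2\cdot10/J=40J$.

The choice $\mathbf p'=\mathbf p$ shows that $K_\xi f\leqslant f$. For the lower bound, let $p_i$ maximize $\Psi_x(p)-\frac12|p-p_{i-1}|^2$, successively for $i=1,\dots,2J$. Then

$$\Psi_x(p_i)-\Psi_x(p)\geqslant(p_i-p)\cdot(p_i-p_{i-1})\quad\text{for all }p.\tag{5.5}$$

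With $v_i=p_i-p_i'$, (5.5) and (5.3) give $\mathcal A_x(\mathbf p,\mathbf p')\geqslant\frac12\sum w_i\,v_i\cdot(v_i-v_{i-1})\geqslant0$ for every $\mathbf p'$. For $p^*\in\partial f(x)$, (5.5) also gives

$$f(x)-\Psi_x(p_i)\leqslant\tfrac12\big(|p_{i-1}-p^*|^2-|p_i-p^*|^2\big).$$

So $|p_i-p^*|$ is non-increasing, and summing over $i>J$ yields

$$f(x)-K_\xi f(x)\leqslant\frac{|p_J-p^*|^2}{2J}\leqslant\frac{|\xi-p^*|^2}{2J}.$$

If $f$ is $1$-smooth, then $f^*$ is $1$-strongly convex. The map $p_{i-1}\mapsto p_i$ is then $\frac12$-Lipschitz and fixes $Df(x)$. This proves (5.2).

Finally we consider the cost. For a small absolute constant $\gamma$, the solution of (5.4) is the fixed point of

$$z\mapsto(I+\gamma\partial\phi)^{-1}\big(z+\gamma b(x)-\gamma\mathcal Bz\big).$$

By our bounds on $\mathcal B$, this is a contraction with ratio $1-c/J^2$. The fixed point has norm at most $2\sqrt J$. By Moreau's decomposition [12], one step requires $4J$ proximal points of $f$, with parameters between $c$ and $CJ^2$. The projected subgradient method [13] finds each of them to within $\delta$ with $(2J/\delta)^C$ queries. So the fixed point can be found at a cost of the same form.

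By (5.4), the point $y_i=(b(x)-\mathcal Bz)_i/\alpha_i$ belongs to $\partial f^*(p_i)$. Hence $\Psi_x(p_i)=f(y_i)+(x-y_i)\cdot p_i$, and similarly for $p_i'$. These formulas express the value (5.1) through a function of $z$ which is $(2J)^C$-Lipschitz within distance $1$ of the saddle point, and which takes $4J$ queries to evaluate. □

To remove the defect altogether we choose $\xi$ locally, on finer and finer cubes. Lemma 2.1 allows us to keep each correction small without increasing its smoothness constant.

**Theorem 5.2.** *There is a tractable sequence of tight $C\log n$-smoothings $S_n$, with $|S_nf-f|\leqslant1$ for all $f\in\mathcal F_n$. The algorithms are deterministic.*

**Corollary 5.1.** *The order $\log n$ is optimal: every tractable sequence of tight $\Lambda_n$-smoothings satisfies $\Lambda_n\geqslant c\log n$ for all large $n$.*

**Proof of Theorem 5.2.** For $s>0$ consider the $n+1$ grids of cubes of side $s$ with vertices in

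$$s\mathbb Z^n+\frac{ls}{n+1}(1,\dots,1),\qquad0\leqslant l\leqslant n.$$

Each coordinate of a point is closer than $s/(2n+2)$ to the walls of at most one grid. So every point lies in some cube at distance at least $s/(2n+2)$ from its boundary. By normalizing products of one-dimensional cut-off functions, we obtain a smooth partition of unity $(\rho_Q)$ subordinate to the open cubes. At most $n+1$ of its members are non-zero at any point, and for an absolute constant $a$

$$\sum_Q|D\rho_Q|\leqslant n^a/s,\qquad\sum_Q|D^2\rho_Q|\leqslant n^a/s^2.$$

Take $J=\lceil C\log n\rceil$, with $C$ so large that $\omega=4^{-J}n^3$ satisfies

$$n^a\big(4\sqrt{41J\omega}+\omega\big)\leqslant1/n.\tag{5.6}$$

For $0\leqslant j\leqslant n$ put $s_j=n^{-j}$, $\sigma_j=4^{-J}ns_j^2$ and $L_j=40J+j/n\leqslant41J$.

For Lipschitz $L_j$-smooth functions $u$ and $U$, define

$$[u,U]_j=(u\vee U)\wedge(U+\sigma_j),$$

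using the operations of Lemma 2.1 with $L=L_j$. This function is $L_j$-smooth and lies between $U$ and $U+\sigma_j$. Moreover, if $f$ is $1$-smooth, then

$$u\leqslant f,\quad U\leqslant f\leqslant U+\sigma_j\quad\Longrightarrow\quad u\leqslant[u,U]_j\leqslant f.\tag{5.7}$$

Indeed, in that case $u\vee U\leqslant f\leqslant U+\sigma_j$, so $[u,U]_j=u\vee U$.

Let $\xi_Q$ be the subgradient returned by a query at the centre of $Q$. Set $U_0=K_0f$ and

$$U_j=\sum_Q\rho_Q\,\big[K_{\xi_Q}f,U_{j-1}\big]_{j-1}\quad(1\leqslant j\leqslant n),\qquad S_nf=\big[C^u_{2,1/2}(f),U_n\big]_n,$$

where the sum defining $U_j$ runs over the cubes of side $s_j$.

We check by induction that $U_j$ is $L_j$-smooth and $CJ$-Lipschitz, so that these definitions make sense. Put $v_Q=[K_{\xi_Q}f,U_{j-1}]_{j-1}$ and $u_Q=v_Q-U_{j-1}$. Then $0\leqslant u_Q\leqslant\sigma_{j-1}=\omega s_j^2$, and $|Du_Q|^2\leqslant4L_{j-1}\sigma_{j-1}$ by (2.1). We have

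$$D^2U_j=\sum_Q\rho_QD^2v_Q+\sum_Q\big(D\rho_Q\otimes Du_Q+Du_Q\otimes D\rho_Q+u_QD^2\rho_Q\big),$$

so (5.6) gives $|D^2U_j|\leqslant L_{j-1}+1/n=L_j$. Also $|U_j-f|\leqslant1/(2J)+\sum_i\sigma_i\leqslant1$. A $41J$-smooth function within distance $2$ of $f$ is $CJ$-Lipschitz, and this applies to $U_j$ and to every $K_\xi f$.

It follows that $S_nf$ is $41J$-smooth, that $|S_nf-f|\leqslant1$, and that

$$|S_nf-U_j|\leqslant\sum_{i\geqslant j}\sigma_i\leqslant\tfrac12n^{-2j}.\tag{5.8}$$

Now let $f$ be $1$-smooth. By (5.2), $U_0\leqslant f\leqslant U_0+\sigma_0$, and $f-K_{\xi_Q}f\leqslant\sigma_j$ on each cube $Q$ of side $s_j$. By (5.7) and induction, $U_j\leqslant f\leqslant U_j+\sigma_j$ for all $j\leqslant n$. Since $C^u_{2,1/2}(f)=f$, a last use of (5.7) gives $S_nf=f$. So $S_n$ is tight.

It remains to prove tractability. Call a function built from $f$ *accessible* if, for every fixed $K$, it can be evaluated deterministically to within $n^{-K}$ with polynomially many queries, uniformly in $f$ and in the point. By Theorem 5.1, each $K_\xi f$ is accessible, uniformly in $\xi$.

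Suppose that $u,v$ are accessible, $L_j$-smooth and $CJ$-Lipschitz. In (2.4) we may take $|z|\leqslant C$. The expression there is $CJ$-Lipschitz in $t$, so we may restrict $t$ to a grid of polynomial size. For fixed $t$ it is concave and $41J$-smooth in $z$, so finite differences give its gradient to any inverse-polynomial accuracy. Projected gradient ascent then finds its maximum to any such accuracy in polynomially many steps. Hence $u\vee v$ and $u\wedge v$ are accessible.

At each point, $U_j$ involves at most $n+1$ of the functions $v_Q$. By induction $U_j$ is accessible for every fixed $j$. By (5.8), to evaluate $S_nf$ to within $n^{-K}$, for an integer $K\leqslant n$, it is enough to evaluate $U_K$ to within $n^{-K}/2$. □

**Proof of Corollary 5.1.** Let $C$ be the constant in Theorem 3.2. If $\Lambda_n\leqslant(\log n)/(2C)$, that theorem gives $q(S_n,1/n)\geqslant\exp(\sqrt n-\log n)$. For a tractable sequence this can happen for only finitely many $n$. □
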